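\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bs}{\boldsymbol}
\newcommand{\ZN}{\mathbb{Z}_N}
\newcommand{\BT}{\mathcal{B}_{\Theta}}
\newcommand{\VB}{\mathcal{V}_B}

\begin{document}
\title{The Half-Band Threshold: Angles Needed for Convex Phase Retrieval with the Prime-Length FrFT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The analysis of WaveMax, a convex method for recovering a radar waveform from its ambiguity function, rests on a uniqueness property: the lifted signal should be the only positive semidefinite matrix with the given fractional Fourier transform (FrFT) intensities. The property was asserted for $N$ angles and almost all signals of length $N$ and bandwidth $B\le N/2$. We study how far the number of angles and the bandwidth can be improved when $N$ is an odd prime and the FrFT is the finite one, given by $N+1$ mutually unbiased bases. For $4\le B\le(N+1)/2$, a set of angles has the property if and only if it contains the spectral angle and at least two others. It then works for every signal in the band. The fraction $1/2$ is sharp. For fixed $\delta>0$ and $B\ge(1/2+\delta)N$, at least $(1/10-o(1))\log N/\log\log N$ angles are necessary, however they are chosen. With fewer angles, uniqueness fails on an open set of signals. Our main counterexample is a chirped root-raised-cosine pulse whose chirp rate is found with Weil's bound. We do not prove a matching upper bound above half bandwidth.
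\end{abstract}

\section{Introduction}
A radar waveform is judged by its \textit{ambiguity function} (AF), which records the response of the matched filter to every delay and Doppler shift \cite{woodward}. Finding a waveform with a prescribed AF magnitude is a phase retrieval (PR) problem \cite{pinilla2024}. The \textit{fractional Fourier transform} (FrFT) splits this problem into one-dimensional pieces, because the intensity of one FrFT carries the same information as one cut of the complex AF through the origin \cite{jaming}.

Pinilla, Mishra, and Sadler \cite{wavemax} used this fact to formulate WaveMax, a convex program over positive semidefinite (PSD) matrices. Their analysis reduces recovery to the claim that $\bs{x}\bs{x}^H$ is the only PSD matrix with the FrFT intensities of $\bs{x}$. When this holds, we say that the angles \textit{certify} $\bs{x}$. Theorem~2 of \cite{wavemax} addresses this property for $N$ angles and almost all signals with $B\le N/2$ consecutive frequencies. The recent convex program of \cite{wavex} keeps the same band limit, and its guarantee assumes a dual certificate. Neither work determines how many angles are needed, or whether half bandwidth is a true barrier.

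Related results concern other settings. On $L^2(\mathbb{R})$, a discrete infinite set of angles determines compactly supported signals \cite{jaming}, while no finite set determines all signals \cite{fang}. These statements compare signals with signals, rather than with PSD matrices. Lifted programs \cite{phaselift} have been analyzed for specially designed masks \cite{masks} and for random masks \cite{huang}, and five specially designed bases certify every vector \cite{five}. In our problem, the bases must come from the FrFT.

In prime length, the FrFT bases are mutually unbiased \cite{wootters}. The closest lower bound we know is that of Gross, Krahmer, and Kueng \cite{gkk}, who exploit the fact that two vectors of one such basis look alike in all the others. Band-limiting removes this obstruction. The chirps in these bases occupy every frequency, and single tones are told apart by the spectrum. A lower bound for band-limited signals therefore needs a different example.

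In this paper, we show that half bandwidth is a sharp threshold for the prime-length FrFT. Let $\nu(B,N)$ be the least number of angles that certify almost every signal of bandwidth $B$. We prove that
\begin{equation*}
\nu(B,N)=3\quad\text{for }4\le B\le (N+1)/2,
\end{equation*}
and identify all successful sets of angles in this range. In contrast, for fixed $\delta>0$ and $B\ge(1/2+\delta)N$,
\begin{equation*}
\nu(B,N)\ge\Big(\frac1{10}-o(1)\Big)\frac{\log N}{\log\log N}.
\end{equation*}
Above half bandwidth, we also find particular sets of order $N^{1/7}$ angles that fail. When $N-B\le N^{1-\epsilon}$, we prove a lower bound that is a power of $N$ and applies to all sets. The lower bounds exhibit open sets of uncertified signals. They do not say that a random signal fails, nor that an accurate anchor in the WaveMax objective cannot select the right matrix.

Section~\ref{sec:model} describes the finite FrFT. Section~\ref{sec:problem} defines the problem and solves it up to half bandwidth. Section~\ref{sec:construction} presents the counterexamples, and Section~\ref{sec:summary} concludes. The longer proofs are in the appendices.

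Throughout, $N$ is an odd prime and $\omega=e^{2\pi i/N}$. Exponents of $\omega$, including inverses, are computed in the field $\ZN$. The distance from an integer $f$ to $N\mathbb{Z}$ is $|f|_N$. Vectors and matrices are boldface, $(\cdot)^H$ is the conjugate transpose, and $\bs{e}_n$ is a coordinate vector. For matrices, $\|\cdot\|$, $\|\cdot\|_*$, and $\|\cdot\|_{1\to1}$ are the spectral norm, the nuclear norm, and the largest absolute column sum. Logarithms are natural.

\section{Desiderata for the Finite FrFT}
\label{sec:model}
The argument of \cite{wavemax} asks two things of a discrete FrFT. Each angle should give an orthonormal basis, and the Fourier transform of the intensities should be a cut of the discrete AF. That paper samples the continuous transform. We use instead the following finite model, in which both requirements hold exactly.

We represent a signal by its spectrum $\bs{x}\in\mathbb{C}^N$. The \textit{angles} are the elements of $\ZN\cup\{\infty\}$. The \textit{spectral angle} $\infty$ has the basis $\bs{u}_{\infty,m}=\bs{e}_m$. Any other angle $c\in\ZN$ is called a \textit{slope} and has the chirp basis
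\begin{equation}
\bs{u}_{c,m}[n]=N^{-1/2}\omega^{cn^2/2+mn},\quad m,n\in\ZN.
\end{equation}
Vectors from different bases have inner products of modulus $N^{-1/2}$ \cite{wootters}. The discrete Fourier transform permutes the bases up to phases, so all our results apply equally to time-limited signals.

The complex AF of a matrix $\bs{Z}$ is
\begin{equation}
A_{\bs{Z}}(l,f)=\sum_{n\in\ZN}\bs{Z}[n+l,n]\,\omega^{-fn}.
\end{equation}
We call $l$ the \textit{lag}. Expanding the quadratic form gives
\begin{equation}\label{eq:slice}
\bs{u}_{c,m}^H\bs{Z}\bs{u}_{c,m}=\frac1N\sum_{l\in\ZN}\omega^{-cl^2/2-ml}A_{\bs{Z}}(l,cl).
\end{equation}
Thus the intensities at slope $c$ are equivalent to the cut $l\mapsto A_{\bs{Z}}(l,cl)$. Those at the spectral angle are the diagonal of $\bs{Z}$.

We will use two symmetries. A cyclic shift permutes each basis up to phases. Also, $\bs{\Gamma}_b=\operatorname{diag}(\omega^{bn^2/2})$ satisfies
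\begin{equation}\label{eq:shear}
\bs{\Gamma}_b^H\bs{u}_{c,m}=\bs{u}_{c-b,m}.
\end{equation}
Conjugation by $\bs{\Gamma}_b$ therefore translates the slopes while preserving supports and diagonals.

\section{Problem Formulation}
\label{sec:problem}
By the shift symmetry, we may take the band to be $\{1,\dots,B\}$. Let $\VB$ be the space of vectors supported there, and let $\bs{P}$ be the orthogonal projection onto it. For a set of angles $\Theta$, put
\begin{equation}
\BT(\bs{Z})=\big(\bs{u}_{c,m}^H\bs{Z}\bs{u}_{c,m}\big)_{c\in\Theta,\,m\in\ZN}.
\end{equation}

\begin{definition}
The set $\Theta$ \textit{certifies} $\bs{x}$ if $\bs{Z}=\bs{x}\bs{x}^H$ is the only solution of
\begin{equation}\label{eq:feas}
\bs{Z}\succeq0,\qquad \BT(\bs{Z})=\BT(\bs{x}\bs{x}^H).
\end{equation}
The least size of a set that certifies Lebesgue-almost every $\bs{x}\in\VB$ is denoted by $\nu(B,N)$.
\end{definition}

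Problem \eqref{eq:feas} is the one to which \cite[Sec.~IV-C]{wavemax} reduces its analysis. Equalities are essential, since the inequality constraints of WaveMax also admit $\bs{Z}=\bs{0}$. By \eqref{eq:slice}, every solution of \eqref{eq:feas} reproduces the AF on the observed cuts in both magnitude and phase. All spurious solutions constructed below are supported on the band, so adding a band constraint would not remove them.

\subsection{Uniqueness guarantees}
We start with an upper bound. Working inward from the ends of the support is a classical device in PR from defocused images \cite{drenth}. The point here is that positivity and a known diagonal make it work for matrices of any rank.

\begin{proposition}\label{prop:upper}
If $\Theta$ contains $\infty$ and at least $s=\max\{2,2B-N\}$ slopes, then it certifies every $\bs{x}\in\VB$.
\end{proposition}
\begin{IEEEproof}
Let $\bs{Z}$ solve \eqref{eq:feas}, and put $\bs{K}=\bs{Z}-\bs{x}\bs{x}^H$. Since $\bs{Z}$ is a Gram matrix with diagonal $|\bs{x}[n]|^2$, there are unit vectors $\bs{v}_n$ with
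\begin{equation*}
\bs{K}[n,n']=\bs{x}[n]\overline{\bs{x}[n']}\,(\bs{v}_{n'}^H\bs{v}_n-1).
\end{equation*}
For $n,n'$ in the support of $\bs{x}$, this entry vanishes exactly when $\bs{v}_n=\bs{v}_{n'}$. All other entries vanish.

Suppose $\bs{K}\ne\bs{0}$. Let $l\ge1$ be the largest integer for which $\bs{K}[n+l,n]\ne0$ for some $1\le n\le B-l$. At most two such $n$ exist. Indeed, if $n_1<n_2<n_3$ were three of them, maximality would give $\bs{K}[n_j+l,n_i]=0$ for $j>i$. Then
\begin{equation*}
\bs{v}_{n_2+l}=\bs{v}_{n_1}=\bs{v}_{n_3+l}=\bs{v}_{n_2},
\end{equation*}
which contradicts $\bs{K}[n_2+l,n_2]\ne0$.

The cyclic diagonal of lag $l$ also contains entries whose indices differ by $N-l$. If $l<N/2$, these vanish by maximality. If $l>N/2$, the whole cyclic diagonal has only $(B-l)+(B-N+l)=2B-N$ positions in the band. In both cases it has at most $s$ nonzero entries. Its Fourier transform vanishes at $s$ distinct frequencies $cl$. By Chebotar\"ev's theorem, every square submatrix of the Fourier matrix of prime order is invertible \cite{tao}. Hence this diagonal is zero, a contradiction.
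\end{IEEEproof}

The next lemma turns a single counterexample into an open set of them.

\begin{lemma}\label{lem:open}
Let $B\ge2$ and $\bs{x}\in\VB$. Suppose that \eqref{eq:feas} has a solution $\bs{Z}$ with range $\VB$. Then $\Theta$ certifies no signal in some neighborhood of $\bs{x}$ in $\VB$.
\end{lemma}
\begin{IEEEproof}
For $\bs{q}\in\VB$ near $\bs{x}$, the matrix $\bs{Z}+\bs{q}\bs{q}^H-\bs{x}\bs{x}^H$ is PSD of rank $B$ and has the intensities of $\bs{q}$.
\end{IEEEproof}

\begin{theorem}\label{thm:three}
Let $4\le B\le(N+1)/2$. The following are equivalent.
\begin{enumerate}
\item $\Theta$ certifies every $\bs{x}\in\VB$.
\item $\Theta$ certifies almost every $\bs{x}\in\VB$.
\item $\Theta$ contains $\infty$ and at least two slopes.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:three}.
\end{IEEEproof}

\begin{remark}
Sufficiency also holds for sampled chirps $e^{\pi i\theta n^2+2\pi imn/N}$ with two real rates $\theta,\theta'$, at any length $N\ge2B-1$. The last step of Proposition~\ref{prop:upper} then requires $(\theta-\theta')l(n_2-n_1)\notin\mathbb{Z}$. Since $l+n_2-n_1<B$, it is enough that $0<|\theta-\theta'|\le4/B^2$.
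\end{remark}

\subsection{Robust injectivity}
Condition A1 of \cite[Theorem~2]{wavemax} asks for a lower bound on $\BT$ over the tangent space at $\bs{x}\bs{x}^H$. Unlike certification, such a bound with a fixed constant requires at least order $\log B$ angles, even below half bandwidth.

\begin{proposition}
Let $B\ge3$, and let $\Theta$ contain exactly $k\ge2$ slopes. Suppose that, for almost every $\bs{x}\in\VB$, all matrices $\bs{S}=\bs{x}\bs{s}^H+\bs{s}\bs{x}^H$ with $\bs{s}\in\VB$ satisfy
\begin{equation*}
|\Theta|^{-1}\|\BT(\bs{S})\|_1\ge\kappa\|\bs{S}\|_*.
\end{equation*}
Then $\kappa\le2\pi(B-2)^{-1/(k-1)}$.
\end{proposition}
\begin{IEEEproof}
By continuity, the inequality holds for every $\bs{x}\in\VB$. By \eqref{eq:shear}, we may assume that one slope is $0$. Put $\epsilon=(B-2)^{-1/(k-1)}$. Dirichlet's approximation theorem gives $1\le t\le B-2$ with $|ct|_N\le\epsilon N$ for all slopes $c\in\Theta$.

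Take $\bs{x}=\bs{e}_1-\bs{e}_{t+2}$ and $\bs{s}=\bs{e}_2+\bs{e}_{t+1}$. Then $\bs{S}$ has zero diagonal and $\|\bs{S}\|_*\ge4$. Its terms form four pairs, at lags $\pm1$ and $\pm t$. Each pair contributes a number of modulus $|1-\omega^{ct}|\le2\pi\epsilon$ to the cut of slope $c$. By \eqref{eq:slice}, the intensities at each slope have $\ell_1$ norm at most $8\pi\epsilon$.
\end{IEEEproof}

\section{Construction of Uncertified Waveforms}
\label{sec:construction}
\subsection{Chirped root-raised-cosine pulses}
Let $N/2<B<N$, and define $\delta\in(0,1/2]$ by
\begin{equation}\label{eq:delta}
B+1=(1/2+\delta)N.
\end{equation}
Consider the $1$-periodic root-raised-cosine window
\begin{equation}\label{eq:window}
w(t)=\begin{cases}
\sin\frac{\pi t}{2\delta},&0\le t\le\delta,\\
1,&\delta\le t\le\frac12,\\
\cos\frac{\pi(t-1/2)}{2\delta},&\frac12\le t\le\frac12+\delta,\\
0,&\frac12+\delta\le t\le1.
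\end{cases}
\end{equation}
Put $\bs{w}[n]=w(n/N)$ and $\bs{W}=\operatorname{diag}(\bs{w})$. The entries of $\bs{w}$ are positive exactly on the band. Our counterexample is the chirped pulse $\bs{x}=\bs{\Gamma}_b\bs{w}$.

The construction has three steps. First, $w(t)^2+w(t+1/2)^2=1$, and $w(t)w(t+1/2)$ has period $1/2$. These cancellations are familiar from Princen--Bradley filter banks \cite{princen}. They make the intensity of $\bs{x}$ at slope $c$ nearly flat whenever the inverse of $c-b$ modulo $N$ is close to $N/2$. Second, Weil's bound supplies one chirp rate $b$ for which this happens at all observed slopes. The pulse then has almost the same intensities as the diagonal matrix $\bs{W}^2$. Third, we perturb $\bs{W}^2$ so that the intensities agree exactly. This step is where the bandwidth matters: above one half, the band overlaps each of its cyclic translates in many points.

\begin{theorem}\label{thm:lower}
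Let $N/2<B<N$, let $\delta$ be given by \eqref{eq:delta}, and let $k\ge1$.
\begin{description}
\item[(a)] Suppose that $N\ge\lceil1500k/\delta^2\rceil^{10k}$. For \emph{every} $\Theta$ with at most $k$ slopes, there is $b\in\ZN$ such that \eqref{eq:feas} with $\bs{x}=\bs{\Gamma}_b\bs{w}$ has a solution satisfying
\begin{equation}\label{eq:sandwich}
\tfrac12\bs{W}^2\preceq\bs{Z}\preceq\tfrac32\bs{W}^2.
\end{equation}
\item[(b)] Suppose that $N\ge\lceil k(60/\delta)^7\rceil^{7}$. The same conclusion holds for \emph{some} $\Theta$ consisting of $\infty$ and $k$ slopes.
\end{description}
In both cases, there is a nonempty open subset of $\VB$ in which $\Theta$ certifies no signal.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

\begin{remark}
The spurious solution is far from the true one. It has rank $B$ and spectral norm at most $3/2$, whereas $\|\bs{x}\bs{x}^H\|\ge N/5$ because $w^2\ge1/2$ on half of the circle.
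\end{remark}

\subsection{Narrow guard bands}
When few frequencies are unused, a rectangular window gives a stronger bound.

\begin{theorem}\label{thm:guard}
Let $g=N-B\ge1$, and suppose that
\begin{equation*}
1\le k\le\frac1{30}\sqrt{\frac{N}{g(1+\log g)}}.
\end{equation*}
For every $\Theta$ with at most $k$ slopes, there is a nonempty open subset of $\VB$ in which $\Theta$ certifies no signal.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:guard}.
\end{IEEEproof}

\begin{corollary}\label{cor:main}
The following hold for odd primes $N$.
\begin{enumerate}
\item $\nu(B,N)=3$ for $4\le B\le(N+1)/2$.
\item If $B-N/2\ge N^{1-o(1)}$, then $\nu(B,N)\to\infty$.
\item If $B\ge\beta N$ for a fixed $\beta>1/2$, then $\nu(B,N)\ge(1/10-o(1))\log N/\log\log N$.
\item $\nu(N,N)=N+1$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The first item is Theorem~\ref{thm:three}. The fourth follows the observation of \cite{gkk}. If $c\notin\Theta$, apply Lemma~\ref{lem:open} with $\bs{x}=\sqrt N\bs{u}_{c,0}$ and $\bs{Z}=\bs{I}$. All $N+1$ angles suffice by Proposition~\ref{prop:upper}.

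For the other two items, we may therefore assume $B<N$. The hypothesis of Theorem~\ref{thm:lower}(a) has the form $10k(\log(k/\delta^2)+O(1))\le\log N$. If $\delta\ge N^{-o(1)}$, it eventually holds for each fixed $k$. If $\delta$ is bounded below, it eventually holds for $k\le(1/10-\epsilon)\log N/\log\log N$, for each $\epsilon>0$.
\end{IEEEproof}

\section{Summary}
\label{sec:summary}
For the prime-length FrFT, the uniqueness property behind WaveMax needs exactly three angles when $4\le B\le(N+1)/2$, and these certify every signal in the band. The band limit cannot be raised to any larger fraction of $N$ while keeping the number of angles bounded.

The true order of $\nu(B,N)$ at a fixed fraction $1/2<B/N<1$ remains open. It lies between the bound of Corollary~\ref{cor:main} and the bound $2B-N+1$ of Proposition~\ref{prop:upper}. Theorems~\ref{thm:lower} and~\ref{thm:guard} use the arithmetic of $\ZN$, and we do not claim them for other discretizations of the FrFT.

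\appendices

\section{Proof of Theorem~\ref{thm:three}}
\label{app:three}
Proposition~\ref{prop:upper} shows that 3) implies 1), and 1) clearly implies 2). Suppose that 3) fails.

If $\infty\notin\Theta$, take $\bs{x}=\sqrt B\bs{e}_1$ and $\bs{Z}=\bs{P}$. All their intensities at every slope equal $B/N$, so Lemma~\ref{lem:open} shows that 2) fails.

Otherwise, by \eqref{eq:shear}, it is enough to treat $\Theta=\{\infty,0\}$. The data are then the diagonal and the autocorrelations $r_l=\sum_n\bs{x}[n+l]\overline{\bs{x}[n]}$, $1\le l\le B-1$. We perturb a Huffman sequence \cite{huffman}. Define $\bs{x}_0$ by
\begin{equation*}
\sum_{n=1}^B\bs{x}_0[n]z^{n-1}=(z^{B-1}-2^{B-1})\frac{2z-1}{z-2}.
\end{equation*}
Its first entry is $-2^{B-2}$, its last is $2$, and the others are $3\cdot2^{B-1-n}$. None is zero. Since $|2z-1|=|z-2|$ on the unit circle, its autocorrelations vanish for $1\le l\le B-2$.

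For $\bs{x}\in\VB$ near $\bs{x}_0$, put $\bs{q}=\bs{x}[1]\bs{e}_1+\bs{x}[B]\bs{e}_B$ and $\zeta=r_{B-2}/\overline{\bs{x}[1]}$. Define
\begin{align*}
\bs{M}&=\zeta\bs{e}_{B-1}\bs{q}^H-\overline\zeta\,\bs{x}[B]\,\bs{e}_3\bs{e}_2^H+\sum_{l=1}^{B-3}r_l\,\bs{e}_{l+2}\bs{e}_2^H,\\
\bs{Z}&=\bs{q}\bs{q}^H+\sum_{n=2}^{B-1}|\bs{x}[n]|^2\bs{e}_n\bs{e}_n^H+\bs{M}+\bs{M}^H.
\end{align*}
The diagonal of $\bs{Z}$ is that of $\bs{x}\bs{x}^H$. The term $\bs{q}\bs{q}^H$ supplies $r_{B-1}$, and the first term of $\bs{M}$ supplies $r_{B-2}$. The adjoint of that term adds $\overline\zeta\bs{x}[B]$ at lag $1$, which the second term of $\bs{M}$ cancels. The sum supplies the remaining lags. Hence $\bs{Z}$ has the data of $\bs{x}$.

The range of $\bs{Z}$ lies in the span of $\bs{q},\bs{e}_2,\dots,\bs{e}_{B-1}$. Since $\bs{M}\to\bs{0}$ as $\bs{x}\to\bs{x}_0$, the matrix $\bs{Z}$ is positive definite on this span for all $\bs{x}$ near $\bs{x}_0$. It is thus a solution of \eqref{eq:feas} of rank $B-1>1$, and 2) fails.

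\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
\subsection{Preliminaries to the proof}
Write $h_l[n]=\bs{w}[n+l]\bs{w}[n]\ge0$, and let
\begin{equation*}
H(l,f)=\frac1N\sum_{n\in\ZN}h_l[n]\omega^{-fn}
\end{equation*}
be the normalized AF of $\bs{w}$. For an integer $2\le Q\le N/2$, call a nonzero slope $d$ \textit{$Q$-flat} if its inverse $d^{-1}\in\{1,\dots,N-1\}$ satisfies $|d^{-1}/N-1/2|\le Q^{-3}$. The first lemma shows that the cut at such a slope is small away from the origin.

\begin{lemma}\label{lem:flat}
For all $l$ and all $f\ne0$ in $\ZN$,
\begin{equation}\label{eq:decay}
|H(l,f)|\le\frac{2}{\delta|f|_N^2}.
\end{equation}
If $d$ is $Q$-flat, then
\begin{equation}\label{eq:flat}
\sum_{l\ne0}|H(l,dl)|\le\frac{13}{\delta Q}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $s\in\mathbb{R}$ and $f\in\mathbb{Z}$, let
\begin{equation*}
F(s,f)=\int_0^1w(t+s)w(t)e^{-2\pi ift}\,dt.
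\end{equation*}
On the circle, $w$ has total variation $2$, $w'$ has total variation $2\pi/\delta$, and $|w'|\le\pi/(2\delta)$. The derivative of $w(t+s)w(t)$ therefore has total variation at most $6\pi/\delta$. Two integrations by parts give $|F(s,f)|\le1/(2\delta f^2)$ for $f\ne0$.

Sampling the Fourier series gives $H(l,f)=\sum_{p\in\mathbb{Z}}F(l/N,f+pN)$. For $|f|\le N/2$, it follows that
\begin{equation}\label{eq:alias}
|H(l,f)-F(l/N,f)|\le\sum_{p\ne0}\frac{(|p|-\frac12)^{-2}}{2\delta N^2}\le\frac5{\delta N^2}.
\end{equation}
Since $1/2+5/4<2$, this proves \eqref{eq:decay}.

Next, $F(f/2,f)=0$ for every $f\ne0$. For even $f$, this number is a Fourier coefficient of the constant function $(w(t)^2+w(t+1/2)^2)/2$. For odd $f$, it is an odd-index Fourier coefficient of the $1/2$-periodic function $w(t)w(t+1/2)$. Moreover, $F$ is $1$-periodic and $2$-Lipschitz in $s$.

Index the sum in \eqref{eq:flat} by $f\equiv dl$ with $0<|f|<N/2$. Then $l\equiv fd^{-1}$, so $l/N$ is within $|f|Q^{-3}$ of $f/2$ modulo $1$. Thus $|F(l/N,f)|\le2|f|Q^{-3}$. Using \eqref{eq:alias} for $|f|\le Q$ and \eqref{eq:decay} for $|f|>Q$ bounds the sum by
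\begin{equation*}
\frac4Q+\frac5{\delta N}+\frac4{\delta Q}\le\frac{13}{\delta Q}.
\end{equation*}
\end{IEEEproof}

The second lemma uses the overlap of the band with its translates. Its proof adapts the interpolation argument of Tur\'an's first main theorem \cite{turan}.

\begin{lemma}\label{lem:gram}
Let $\delta N\ge4k$, and let $f_1,\dots,f_k\in\ZN$ be distinct. For every $l$, we have $H(l,0)\ge\delta/14$. The matrix $\bs{G}[i,j]=H(l,f_i-f_j)$ is positive definite, and
\begin{equation*}
\|\bs{G}^{-1}\|\le(50/\delta)^{3k}.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
We have $w^2\ge\sin^2(\pi/8)>1/7$ on $[\delta/4,1/2+3\delta/4]$. This arc contains at least $(1+\delta)N/2-1$ grid points. It therefore shares at least $\delta N-2\ge\delta N/2$ grid points with its translate by $-l/N$. At these points $h_l\ge1/7$, which gives $H(l,0)\ge\delta/14$. The shared points form at most two cyclic intervals. Hence, with $D=\lfloor\delta N/(4k)\rfloor\ge\delta N/(8k)$, we have $h_l\ge1/7$ on some interval $\mathcal{I}=\{n_0,\dots,n_0+kD-1\}$.

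Let $p(n)=\sum_jy_j\omega^{f_jn}$ and $z_j=\omega^{f_jD}$. By Newton interpolation, the remainder of $z^m$ modulo $\prod_j(z-z_j)$ is
\begin{equation*}
\sum_{i=0}^{k-1}\sigma_{m-i}(z_1,\dots,z_{i+1})\prod_{j\le i}(z-z_j).
\end{equation*}
Here $\sigma_{m-i}$ is the complete homogeneous symmetric polynomial, which has $\binom mi$ terms. For $0\le m\le8k/\delta$, the coefficients $\gamma_i$ of this remainder satisfy
\begin{equation*}
\sum_i|\gamma_i|\le\sum_{i<k}\frac{(2m)^i}{i!}\le\Big(\frac{16e}\delta\Big)^k\le\Big(\frac{44}\delta\Big)^k.
\end{equation*}
They also satisfy $p(n+mD)=\sum_{i<k}\gamma_i\,p(n+iD)$ for all $n$.

Every residue can be written as $n_0+r+mD$ with $0\le r<D$ and $0\le m\le8k/\delta$, and then
\begin{equation*}
|p(n_0+r+mD)|^2\le\Big(\frac{44}\delta\Big)^{2k}\sum_{i<k}|p(n_0+r+iD)|^2.
\end{equation*}
There are at most $9k/\delta$ values of $m$. Summing over $r$ and $m$ and using Parseval's identity, we get
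\begin{equation*}
N\|\bs{y}\|_2^2\le\frac{9k}\delta\Big(\frac{44}\delta\Big)^{2k}\sum_{n\in\mathcal{I}}|p(n)|^2.
\end{equation*}
Finally, $\bs{y}^H\bs{G}\bs{y}=N^{-1}\sum_nh_l[n]|p(n)|^2$. Hence $\|\bs{G}^{-1}\|\le(63k/\delta)(44/\delta)^{2k}\le(50/\delta)^{3k}$.
\end{IEEEproof}

The third lemma performs the exact correction. For distinct slopes $d_1,\dots,d_k$ and $l\ne0$, define
\begin{equation}\label{eq:system}
\bs{G}_l[i,j]=H(l,(d_i-d_j)l),\qquad\bs{a}_l[i]=H(l,d_il).
\end{equation}

\begin{lemma}\label{lem:correct}
Suppose that all $\bs{G}_l$ are invertible and
\begin{equation}\label{eq:goal}
\sum_{l\ne0}\|\bs{G}_l^{-1}\bs{a}_l\|_1\le\frac12.
\end{equation}
Then \eqref{eq:feas}, with $\bs{x}=\bs{w}$ and $\Theta=\{\infty,d_1,\dots,d_k\}$, has a solution satisfying \eqref{eq:sandwich}.
\end{lemma}
\begin{IEEEproof}
Put $\bs{y}_l=\bs{G}_l^{-1}\bs{a}_l$. Let $\bs{E}$ have zero diagonal and entries
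\begin{equation*}
\bs{E}[n+l,n]=\sum_j\bs{y}_l[j]\,\omega^{d_jln},\quad l\ne0.
\end{equation*}
This is a combination of unitary matrices with coefficients $\bs{y}_l[j]$, so $\|\bs{E}\|\le1/2$. The matrix $\bs{Y}=\bs{W}(\bs{I}+\bs{E})\bs{W}$ has the diagonal of $\bs{w}\bs{w}^H$. For $l\ne0$,
\begin{equation*}
A_{\bs{Y}}(l,d_il)=N(\bs{G}_l\bs{y}_l)[i]=A_{\bs{w}\bs{w}^H}(l,d_il).
\end{equation*}
By \eqref{eq:slice}, $\BT(\bs{Y})=\BT(\bs{w}\bs{w}^H)$. These numbers are real, so $\bs{Z}=(\bs{Y}+\bs{Y}^H)/2$ has the same intensities. The bound on $\bs{E}$ gives \eqref{eq:sandwich}.
\end{IEEEproof}

We also need Weil's bound for rational functions \cite{moreno}. If $R$ is a rational function over $\ZN$ that vanishes at infinity and has exactly $s\ge1$ poles, all simple and in $\ZN$, then the sum of $\omega^{R(b)}$ over the non-poles $b\in\ZN$ has modulus at most $(2s-2)\sqrt N+1$. Consequently, for distinct $c_1,\dots,c_k$ and any nonzero $(m_1,\dots,m_k)\in\ZN^k$,
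\begin{equation}\label{eq:weil}
\Big|\sum_{b\notin\{c_1,\dots,c_k\}}\omega^{\sum_jm_j(c_j-b)^{-1}}\Big|\le2k\sqrt N.
\end{equation}

\subsection{Proof of the theorem}
\noindent To prove \textbf{(a)}: After enlarging $\Theta$, we may assume that $\Theta=\{\infty,c_1,\dots,c_k\}$. Let $Q=\lceil1500k/\delta^2\rceil$, so that $N\ge Q^{10k}$. By \eqref{eq:shear} and Lemma~\ref{lem:correct}, it suffices to find $b$ such that the slopes $d_j=c_j-b$ satisfy \eqref{eq:goal}. Conjugation by $\bs{\Gamma}_b$ then preserves \eqref{eq:sandwich}.

Call a lag $l\ne0$ \textit{crowded} if $|(c_i-c_j)l|_N\le Q$ for some $i\ne j$. This notion does not depend on $b$, and there are at most $k^2Q$ crowded lags. We will choose $b$ so that
\begin{description}
\item[C1] every $d_j$ is $Q$-flat;
\item[C2] $|d_jl|_N>\sqrt N$ for every $j$ and every crowded $l$.
\end{description}

To count the $b$ satisfying C1, consider the periodic tent function $\varphi(t)=\max\{0,1-Q^3|t-1/2|\}$, $0\le t\le1$. The absolute values of its Fourier coefficients sum to $1$. Thus
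\begin{equation*}
\varphi(n/N)=\sum_{m\in\ZN}\varphi_m\omega^{mn},\qquad\sum_m|\varphi_m|\le1.
\end{equation*}
Since $\varphi$ has integral $Q^{-3}$ and total variation $2$, we have $\varphi_0\ge Q^{-3}-2/N\ge1/(2Q^3)$. Expanding the product below and using \eqref{eq:weil}, the number of $b$ satisfying C1 is at least
\begin{equation*}
\sum_{b\notin\{c_1,\dots,c_k\}}\prod_j\varphi\Big(\frac{(c_j-b)^{-1}}N\Big)\ge\frac{N}{2(2Q^3)^k}-2k\sqrt N.
\end{equation*}
Each pair $(j,l)$ in C2 excludes at most $3\sqrt N$ values of $b$, so C2 excludes at most $3k^3Q\sqrt N$ values in all. A suitable $b$ exists because
\begin{equation*}
10k^3Q(2Q^3)^k<Q^{4k+1}\le\sqrt N.
\end{equation*}

Suppose that $l$ is not crowded. By Lemma~\ref{lem:gram}, the diagonal entries of $\bs{G}_l$ are at least $\delta/14$. By \eqref{eq:decay}, its off-diagonal absolute column sums are at most $2k/(\delta Q^2)\le\delta/28$. A Neumann series gives $\|\bs{G}_l^{-1}\|_{1\to1}\le28/\delta$. By C1 and \eqref{eq:flat}, these lags contribute at most
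\begin{equation*}
\frac{28}\delta\cdot\frac{13k}{\delta Q}\le\frac{364}{1500}<\frac14
\end{equation*}
to \eqref{eq:goal}.

If $l$ is crowded, then C2 and \eqref{eq:decay} bound each entry of $\bs{a}_l$ by $2/(\delta N)$. By Lemma~\ref{lem:gram}, the crowded lags contribute at most
\begin{equation*}
k^2Q\cdot k\Big(\frac{50}\delta\Big)^{3k}\frac2{\delta N}\le\frac{Q^{3k+4}}N<\frac14.
\end{equation*}
This proves \eqref{eq:goal}.

\medskip
\noindent To prove \textbf{(b)}: Take $b=0$, $\mu=(\delta/50)^6$, and $Q=\lceil k(60/\delta)^7\rceil$. Then $Q\ge52k/(\delta\mu)$ and $N\ge Q^7$. There are at least $2NQ^{-3}-1\ge Q^4$ slopes that are $Q$-flat. Call a pair of slopes $\{d,d'\}$ \textit{close at $l$} if $|(d-d')l|_N\le\sqrt Q$. We choose $k$ distinct $Q$-flat slopes one at a time, so that at most one pair is close at each $l\ne0$.

A new slope $d$ can violate this rule only if
\begin{equation*}
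f(d-d_j)=f'(d'-d''),\qquad0<|f|,|f'|\le\sqrt Q,
\end{equation*}
where $d_j$ was chosen earlier and $\{d',d''\}$ is a different pair among $d$ and the earlier slopes. Each such equation has at most one solution $d$. Indeed, if the second pair contains $d$, we may take $d'=d$. The coefficient of $d$ then vanishes only for $f=f'$, and in that case the equation would force $d_j=d''$. So at most $4k^3Q+k<Q^4$ values are forbidden at each step, and the choice is possible.

Now split $\bs{G}_l$ into two parts. The first consists of the diagonal and the entries of the close pair, if there is one. It is block diagonal with blocks of size at most two, whose eigenvalues are at least $\mu$ by Lemma~\ref{lem:gram}. The blocks are Hermitian with equal diagonal entries, so the inverse of the first part has $1\to1$ norm at most $1/\mu$. By \eqref{eq:decay}, the second part has $1\to1$ norm at most $2k/(\delta Q)\le\mu/2$. Hence $\|\bs{G}_l^{-1}\|_{1\to1}\le2/\mu$ for all $l\ne0$. By \eqref{eq:flat}, the sum in \eqref{eq:goal} is at most $26k/(\mu\delta Q)\le1/2$.

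In both cases, \eqref{eq:sandwich} shows that $\bs{Z}$ has range $\VB$. Lemma~\ref{lem:open} gives the open set.

\section{Proof of Theorem~\ref{thm:guard}}
\label{app:guard}
We may assume that $\Theta$ consists of $\infty$ and a set $\mathcal{C}$ of $k$ slopes. Put $\lambda^2=g(1+\log g)/N$, so that $k\lambda\le1/30$ and $g/N\le\lambda^2$. For $b\notin\mathcal{C}$, let $\bs{\chi}[n]=\omega^{bn^2/2}$ and $\bs{x}=\bs{P}\bs{\chi}$. Define
\begin{equation*}
\epsilon_c=\max_m|\bs{u}_{c,m}^H(\bs{I}-\bs{P})\bs{\chi}|.
\end{equation*}
Expanding the square and summing the geometric series at each lag gives
\begin{equation*}
N\epsilon_c^2\le g+2\sum_{l=1}^{g-1}\min\Big\{g,\frac N{2|(b-c)l|_N}\Big\}.
\end{equation*}
Averaged over $b\ne c$, each minimum is at most $\frac N{N-1}(1+\log g)$. The average of $\epsilon_c^2$ over $b\ne c$ is therefore at most $4\lambda^2$. Since $k\le N/2$, some $b\notin\mathcal{C}$ satisfies $\sum_{c\in\mathcal{C}}\epsilon_c^2\le8k\lambda^2$. Fix this $b$.

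On Hermitian matrices with zero diagonal, define
\begin{equation*}
\mathcal{D}(\bs{M})=\sum_{c\in\mathcal{C}}\sum_m(\bs{u}_{c,m}^H\bs{M}\bs{u}_{c,m})\,\bs{u}_{c,m}\bs{u}_{c,m}^H.
\end{equation*}
The bases are mutually unbiased and $\bs{M}$ is traceless. Hence $\mathcal{D}(\bs{M})$ has zero diagonal and $\BT(\mathcal{D}(\bs{M}))=\BT(\bs{M})$.

We have $|\bs{u}_{c,m}^H\bs{\chi}|=1$ and $\bs{u}_{c,m}^H\bs{P}\bs{u}_{c,m}=1-g/N$. It follows that
\begin{align*}
\|\mathcal{D}(\bs{x}\bs{x}^H-\bs{P})\|&\le\sum_{c\in\mathcal{C}}(2\epsilon_c+\epsilon_c^2+\lambda^2)\\
&\le2\sqrt8\,k\lambda+9k\lambda^2\le\tfrac15.
\end{align*}
Also, $\|(\bs{I}-\bs{P})\bs{u}_{c,m}\|_2\le\lambda$ and $\bs{E}-\bs{P}\bs{E}\bs{P}=(\bs{I}-\bs{P})\bs{E}+\bs{P}\bs{E}(\bs{I}-\bs{P})$. Therefore
\begin{equation*}
\|\mathcal{D}(\bs{E}-\bs{P}\bs{E}\bs{P})\|\le2k\lambda\|\bs{E}\|\le\tfrac1{15}\|\bs{E}\|.
\end{equation*}
By contraction, there is a Hermitian $\bs{E}$ with zero diagonal and $\|\bs{E}\|\le3/14$ such that
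\begin{equation*}
\bs{E}=\mathcal{D}(\bs{x}\bs{x}^H-\bs{P}+\bs{E}-\bs{P}\bs{E}\bs{P}).
\end{equation*}
Applying $\BT$ shows that $\bs{Z}=\bs{P}(\bs{I}+\bs{E})\bs{P}$ solves \eqref{eq:feas}. Its range is $\VB$, so Lemma~\ref{lem:open} completes the proof.

\end{document}
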